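\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\So}{\mathcal S_0}

\begin{document}
\title{\sc How many points determine a trimmed distance? Sharp bounds for higher-order $L_\infty$-approximations, with applications to robust testing.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, the Kolmogorov distance from a model $P_0$ to the set of trimmings of a probability $P$ is given by a formula of del Barrio, Inouzhe and Matr\'an that involves two points at a time. We determine what remains of this fact when distribution functions on $[0,1]$ are integrated $r-1$ times, $r\geq2$, as in the higher-order Kolmogorov--Smirnov test. For a fixed trimming level in $(0,1)$, let $D$ be the trimmed distance and $D_N$ the supremum of its versions in which only $N$ points are compared. A bound $D\leq CD_N$, uniform in $P$ and $P_0$, holds if and only if $N\geq 2r-1$. For $r<N<2r-1$ the best uniform bound is $D\leq CD_N^{(N-r)/(r-1)}$, and for $N\leq r$ we can have $D_N=0<D$. If $r\geq3$, no number of points gives an identity: the best constant is $1+\Theta(1/N)$. The threshold $2r-1$ also governs best uniform approximation on an interval under a prescribed bound on the $r$-th derivative. For approximation by $r$-convex functions the threshold is $2r-1$ if $r$ is even and $2r-2$ if $r$ is odd.
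\end{abstract}

\noindent{\it A.M.S. classification:} {\sc Primary:} 41A29. {\sc Secondary:} 41A15, 26A51, 62G35.

\section{Introduction.}

A statistical model is seldom expected to account for every observation. Huber \cite{Huber} formalized this by surrounding a model $P_0$ with the neighbourhood $\mathcal V_\alpha(P_0)$ of all mixtures $(1-\alpha)P_0+\alpha Q$. Put $L=1/(1-\alpha)$. Then $P\in\mathcal V_\alpha(P_0)$ exactly when $P_0$ belongs to the set $R_\alpha(P)$ of $\alpha$-trimmings of $P$, that is, of probabilities $Q\leq LP$ (see \cite{optTrim}). Fit to the neighbourhood can therefore be assessed through a distance from $P_0$ to $R_\alpha(P)$, provided that this distance is tractable.

For the Kolmogorov metric $d_K$ the problem was solved by del Barrio, Inouzhe and Matr\'an \cite{BIM}, who developed its statistical uses in \cite{BIM2}. Assume that the distribution functions $F$ and $F_0$ are continuous, with $F$ strictly increasing, and put $g=F_0-LF$. Their Lemma 2.4 and Theorem 3.3 give
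\begin{equation}\label{twopoint}
d_K(P_0,R_\alpha(P))=\max\Big\{\sup_x g(x),\ \sup_x\,(1-L-g(x)),\ {\textstyle\frac12}\sup_{y\leq x}\,(g(x)-g(y))\Big\}.
\end{equation}
Thus, if every pair of points can be fitted within $\varepsilon$ by some trimming, a single trimming fits the whole line within $\varepsilon$. Behind (\ref{twopoint}) are the analogous two-point formulas for best uniform approximation by Lipschitz functions and by monotone functions, the latter going back to Ubhaya \cite{Ubhaya}. The directional derivative in \cite{BIM} and the limit law in \cite{BIM2} are both read from this structure.

We ask how far that structure extends along the scale of metrics which begins with $d_K$. For an integer $r\geq2$ and probabilities on $[0,1]$, let
$$p_t(x)=\frac{(t-x)_+^{r-1}}{(r-1)!},\qquad F^{[r]}_P(t)=\int p_t\,dP,\qquad d_r(P,Q)=\sup_{0\leq t\leq1}\big|F^{[r]}_P(t)-F^{[r]}_Q(t)\big|.$$
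Up to a reflection, $d_r$ is the higher-order Kolmogorov--Smirnov distance of \cite{WST,SWRT}, proposed for its sensitivity in the tails. The role of the Lipschitz functions now passes to the functions with bounded $r$-th derivative. That of the monotone functions passes to the $r$-convex functions, those with nonnegative divided differences of order $r$.

Best approximations from these classes are characterized by alternation theorems, due to Sattes (see Pinkus \cite{Pinkus}) and to Brown \cite{Brown}, but the number of alternation points there is not bounded in terms of $r$. If the bound on the derivative may be enlarged by a constant factor, then $r+1$ points suffice, by the equivalence between $K$-functionals and moduli of smoothness \cite[Chapter 6]{DL}. Finiteness principles for smooth selection \cite{FIL} allow the same loss. Here it is not acceptable, because the bound $L$ encodes the contamination level. With the bound kept fixed, the closest results known to us are those of Mironenko. He estimated the error for $r=2$ through three-point sets \cite{Mir1}, and showed for $r=3$ that it admits no linear estimate through the third modulus of smoothness, which uses four equally spaced points \cite{Mir2}. Also on the negative side, Cibulka, Matou\v sek and Pat\'ak \cite{CMP} proved that $3$-convex interpolability of a finite data set cannot be decided from subsets of bounded size.

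We show that, for functions defined on a whole interval, a bounded number of points is always enough, and we find that number. The trimmed distance $d_r(P_0,R_\alpha(P))$ is determined up to a constant factor by $2r-1$ points, and not by fewer. Each point removed lowers the optimal H\"older exponent by exactly $1/(r-1)$, until with $r$ points the neighbourhood is no longer identified. For $r\geq3$ there is no exact counterpart of (\ref{twopoint}), since with $N\geq 2r-1$ points the worst relative error has order $1/N$ (Theorem \ref{mainT}). Theorem \ref{mainA} gives the exact thresholds for the two approximation problems, and Corollary \ref{test} gives the consequences for testing. The lower bounds concern the worst case over both $P$ and $P_0$, and we do not optimize the dependence of the constants on $r$.

The positive results come from a substitute for the layer-cake formula. Every compactly supported spline of degree $r-1$ is a sum, without cancellation, of splines with at most $2r-1$ knots, and the total variation of the highest derivative grows only by a constant factor. The proof adapts two known devices, the shifting argument of \cite{HM} and knot insertion \cite{Boehm}. The latter is used here for splines with prescribed zeros.

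Section \ref{setting} contains the dual formulation and the main statements. The decomposition and the upper bounds are obtained in Section \ref{upper}, and the examples showing optimality in Section \ref{lower}.

\section{Trimmings and best approximations in the higher-order setting}\label{setting}

Throughout, $r\geq2$ and $\alpha\in(0,1)$ are fixed. The letters $C,c$ denote positive constants that depend only on $r$ and may change from line to line. Any further dependence is shown by a subscript. We write $\|\cdot\|_I$ for the supremum norm on $I$, and omit $I$ when it is $\mathbb R$. We treat three problems at once, each given by a function $f$ and a convex class $\mathcal K$ of functions on $[0,1]$:
\begin{itemize}
\item[(T)] $f=F^{[r]}_{P_0}$ and $\mathcal K=\{F^{[r]}_Q:Q\in R_\alpha(P)\}$, where $P,P_0$ are probabilities on $[0,1]$;
\item[(L)] $f$ is bounded and $\mathcal K$ is the class of functions whose $(r-1)$-th derivative is $1$-Lipschitz;
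\item[(M)] $f$ is bounded and $\mathcal K$ is the class of $r$-convex functions.
\end{itemize}
Any constraint $A\leq g^{(r)}\leq B$ with finite $A<B$ reduces to (L) by subtracting a polynomial and rescaling. In each problem we set
$$D(S)=\inf_{g\in\mathcal K}\|f-g\|_S,\qquad D=D([0,1]),\qquad D_N=\sup\{D(S):S\subset[0,1],\ |S|\leq N\}.$$
Thus $D_N\leq D$, and in (T) we have $D=d_r(P_0,R_\alpha(P))\leq1$. Let $\Gamma_N^{\rm T},\Gamma_N^{\rm L},\Gamma_N^{\rm M}$ be the least constants such that $D\leq\Gamma_ND_N$ for all data of the respective problem, with value $\infty$ if there is none.

By a \emph{spline} we mean a function on $\mathbb R$ of the form
$$\phi=a_0+\sum_{i=1}^na_ip_{t_i},\qquad t_1<\dots<t_n,\quad a_1,\dots,a_n\neq0.$$
These are the $C^{r-2}$ piecewise polynomials of degree less than $r$, with finitely many pieces, that are constant on a right half-line. The $t_i$ are the \emph{knots} of $\phi$, and we put
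$$V(\phi)=\sum_{i=1}^n|a_i|,\qquad\langle\phi,f\rangle=\sum_{i=1}^na_if(t_i).$$
The step function $\phi^{(r-1)}$, always evaluated away from the knots, has jumps of size $|a_i|$ and is bounded by $V(\phi)$.

Let $\So$ be the space of compactly supported splines. A spline belongs to $\So$ if and only if $a_0=0$ and $\langle\phi,\cdot\rangle$ annihilates the polynomials of degree less than $r$. In that case Taylor's formula gives $\langle\phi,g\rangle=\int\phi\,g^{(r)}$ whenever $g^{(r-1)}$ is Lipschitz. The members of $\So$ with knots in a given set of $n\geq r$ points form a space of dimension $n-r$. For $n=r+1$ it is spanned by the B-spline, which is positive between its extreme knots \cite[Chapter 5]{DL}.

We define \emph{admissible} splines, and a functional $J$ on them, as follows:
\begin{align*}
&\text{(T)}\quad\text{all knots of $\phi$ are at most $1$,}&& J(\phi)=\textstyle\int\phi\,dP_0-L\int\phi_+\,dP;\\
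&\text{(L)}\quad\text{$\phi$ vanishes outside $[0,1]$,}&& J(\phi)=\langle\phi,f\rangle-\textstyle\int|\phi|;\\
&\text{(M)}\quad\text{$\phi\geq0$ and $\phi$ vanishes outside $[0,1]$,}&& J(\phi)=-\langle\phi,f\rangle.
\end{align*}

\begin{Lemma}\label{dual}
In the three problems $D=\sup_ND_N$, and $D_N$ is the supremum of $J(\phi)$ over the admissible splines with at most $N$ knots and $V(\phi)\leq1$. The supremum can be restricted to splines with knots in $[0,1]$ and $|a_0|\leq1$.
\end{Lemma}
\begin{proof}
Each class $\mathcal K$ is closed under pointwise convergence. In (T) this follows from the weak compactness of $R_\alpha(P)$, and the other two classes are described by inequalities on divided differences. Tychonoff's theorem then gives $D=\sup_ND_N$.

For $S=\{t_1,\dots,t_n\}$, separation in $\mathbb R^n$ yields
$$D(S)=\sup_{\sum|a_i|\leq1}\Big(\sum_ia_if(t_i)-\sup_{g\in\mathcal K}\sum_ia_ig(t_i)\Big).$$
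Put $u=\sum a_ip_{t_i}$. In (T) the inner supremum is
$$\max_{Q\in R_\alpha(P)}\int u\,dQ=\min_{a_0}\Big(L\int(u+a_0)_+\,dP-a_0\Big),$$
which is the formula of \cite{RU}. Indeed, the inequality $\leq$ is clear. Equality holds when $-a_0\in[-1,1]$ is an $\alpha$-quantile of $u$ and $Q$ retains the largest values of $u$. Negative knots have no effect on $[0,1]$, so allowing them changes nothing.

In (L) and (M) the inner supremum is infinite unless $u\in\So$. In (L) it then equals $\int|u|$. In (M) it is $0$ if $u\leq0$ and $\infty$ otherwise. Here we use that an $r$-convex function on $[0,1]$ is bounded and continuous on $(0,1)$. It is therefore the pointwise limit of its Bernstein polynomials, which are $r$-convex. Taking $\phi=-u$ in this last case completes the proof.
\end{proof}

We can now state the main results. Their proofs occupy Sections \ref{upper} and \ref{lower}.

\begin{Theorem}\label{mainT}
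Let $r\geq2$ and $\alpha\in(0,1)$. The following hold in problem {\rm(T)}.
\begin{itemize}
\item[(a)] If $N\leq r$, there exist $P,P_0$ with $D_N=0<D$.
\item[(b)] If $r<N<2r-1$ and $\gamma=(N-r)/(r-1)$, then $D\leq CD_N^{\gamma}$ for all $P,P_0$. For every $\varepsilon\in(0,1]$ there exist $P,P_0$ with $D_N\leq\varepsilon$ and $D\geq c_\alpha\varepsilon^\gamma$. In particular, $\Gamma^{\rm T}_N=\infty$.
\item[(c)] If $N\geq2r-1$, then $\Gamma_N^{\rm T}\leq1+C/N$. If also $r\geq3$, then $\Gamma_N^{\rm T}\geq1+c/N$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{mainA}
Let $r\geq2$. Then
$$\Gamma_N^{\rm L}<\infty\iff N\geq2r-1,\qquad\qquad
\Gamma_N^{\rm M}<\infty\iff N\geq\begin{cases}2r-1,&r\text{ even},\\2r-2,&r\text{ odd}.\end{cases}$$
When finite, these constants are at most $1+C/N$. For $r\geq3$ they are at least $1+c/N$.
\end{Theorem}

In (L) and (M), $D_{r+1}$ is the largest normalized violation of the divided difference inequalities that define $\mathcal K$. By Theorem \ref{mainA}, it controls $D$ linearly only up to order $2$ in (L) and order $3$ in (M).

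For the statistical consequence, let $\hat D_N$ be the value of $D_N$ when $P$ is replaced by the empirical measure $P_n$ of $n$ independent observations with law $P$.

\begin{Corollary}\label{test}
Let $r<N\leq2r-1$, $\gamma=(N-r)/(r-1)$, $\tau>0$, $n\geq\tau^2$ and $\beta=2e^{-\tau^2/(2L^2)}$. Consider the test that rejects $P\in\mathcal V_\alpha(P_0)$ when $\hat D_N>\tau/\sqrt n$. Its level is at most $\beta$, and its power is at least $1-\beta$ whenever $D\geq C(\tau/\sqrt n)^\gamma$. If $N<2r-1$, there exist $P,P_0$, depending on $\tau/\sqrt n$, with $D\geq c_\alpha(\tau/\sqrt n)^\gamma$ for which its power is at most $\beta$.
\end{Corollary}
\begin{proof}
If $\phi$ has knots in $[0,1]$ and $V(\phi)\leq1$, then $\phi_+$ is $1$-Lipschitz on $[0,1]$. By Lemma \ref{dual}, $|\hat D_N-D_N|\leq L\,d_K(P_n,P)$. Massart's inequality \cite{Massart}, $\Pr(d_K(P_n,P)>x)\leq2e^{-2nx^2}$, shows that $|\hat D_N-D_N|\leq\tau/(2\sqrt n)$ with probability at least $1-\beta$. Since $D_N=0$ under the null hypothesis, all the claims follow from Theorem \ref{mainT}.
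\end{proof}

Thus these tests detect alternatives at distance of order $n^{-1/2}$, uniformly in the model, only when $N$ reaches $2r-1$.

\section{Sign-preserving decompositions into splines with few knots}\label{upper}

A finite sum of splines $\phi=\sum\psi_j$ will be called a \emph{splitting} if $|\phi|=\sum|\psi_j|$ on $\mathbb R$. Its \emph{cost} is $\sum V(\psi_j)$. The terms vanish wherever $\phi$ does, and splitting them further gives another splitting of $\phi$. Moreover, $J$ is additive on splittings with admissible terms. If these terms have at most $N$ knots, Lemma \ref{dual} and homogeneity give
\begin{equation}\label{additive}
J(\phi)=\sum_jJ(\psi_j)\leq D_N\sum_jV(\psi_j).
\end{equation}
We construct cheap splittings in three steps. First we bound the number of knots, then we move the knots apart, and finally we reduce their number to the optimal one.

Two classical estimates will be used repeatedly. A polynomial $\pi$ of degree less than $r$ satisfies Markov's inequality $\|\pi^{(j)}\|_I\leq C|I|^{-j}\|\pi\|_I$. If $u^{(j-1)}$ is Lipschitz on an interval $W$ and $u$ has zeros $z_1,\dots,z_j\in W$, counted with multiplicity, then
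\begin{equation}\label{rolle}
|u(x)|\leq\|u^{(j)}\|_W\prod_{i=1}^j|x-z_i|,\qquad x\in W.
\end{equation}

Let $u_1<\dots<u_r$ be equally spaced points and $I=[u_1,u_r]$. The polynomials $(u_i-x)^{r-1}$ form a basis. Hence each $\pi$ of degree less than $r$ determines a unique spline $\Theta_I\pi$ with knots among the $u_i$ that equals $\pi$ to the left of $I$ and $0$ to the right. By linearity and scaling,
\begin{equation}\label{theta}
\|\Theta_I\pi\|_I\leq C\|\pi\|_I,\qquad V(\Theta_I\pi)\leq C|I|^{1-r}\|\pi\|_I.
\end{equation}
The derivative of $\Theta_I1$ is a negative multiple of a B-spline of degree $r-2$, so $\Theta_I1$ decreases strictly from $1$ to $0$ on $I$.

\begin{Lemma}\label{cut}
For every polynomial $\pi$ of degree less than $r$ and every compact interval $I$ of positive length there is a spline $\pi_I$ with the following properties. It has at most $r$ knots, all interior to $I$. It equals $\pi$ to the left of $I$ and $0$ to the right, and lies between $0$ and $\pi$ everywhere. Finally, $V(\pi_I)\leq C|I|^{1-r}\|\pi\|_I$.
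\end{Lemma}
\begin{proof}
Let $I'$ be any interval and $\theta=\Theta_{I'}1$. For every polynomial $q$ of degree less than $r$,
$$|\Theta_{I'}q|\leq C_1\|q\|_{I'}\,\theta,\qquad|q-\Theta_{I'}q|\leq C_1\|q\|_{I'}(1-\theta)\qquad\text{on }I'.$$
Indeed, $\Theta_{I'}q$ and $\theta$ are proportional on the last knot interval, and $\theta\geq c$ on the others. The second bound is symmetric. Let $m$ be a value of $\pi$ on $I$ with $|m|=\|\pi\|_I$. By Markov's inequality there is an interval $I'$ interior to $I$, of length $c|I|$, with $C_1\|\pi-m\|_{I'}\leq|m|$. Taking $q=\pi-m$ shows that $\Theta_{I'}\pi$ and $\pi-\Theta_{I'}\pi$ have weakly the sign of $m$ on $I'$. So $\pi_I=\Theta_{I'}\pi$ works.
\end{proof}

If a spline $\phi$ coincides with $\pi$ on $I$, we can \emph{cut it in $I$}. One term equals $\phi$ to the left of $I$ and $\pi_I$ elsewhere, and the other term is the remainder. This is a splitting of cost $V(\phi)+2V(\pi_I)$.

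Call $\phi\neq0$ \emph{irreducible} if its multiples are the only splines $\chi$ with $|\chi|\leq|\phi|$ whose knots are among those of $\phi$.

\begin{Lemma}\label{irr}
A nonzero spline $\phi$ with $n$ knots splits, at cost $V(\phi)$, into at most $n+1$ irreducible splines whose knots are among those of $\phi$.
\end{Lemma}
\begin{proof}
Consider the splines $\psi=b_0+\sum b_ip_{t_i}$ with $a_ib_i\geq0$ for $i\geq1$, with $\psi\geq0$ where $\phi\geq0$, and with $\psi\leq0$ where $\phi\leq0$. They form a closed pointed convex cone of dimension at most $n+1$, on which $V$ is additive. Write $\phi$ as a sum of at most $n+1$ generators of extreme rays. This is a splitting of cost $V(\phi)$. Let $\psi$ be one of the generators, and let $\chi$ have knots among those of $\psi$ and satisfy $|\chi|\leq|\psi|$. Then $\psi\pm\varepsilon\chi$ belongs to the cone for small $\varepsilon$, so $\chi$ is a multiple of $\psi$.
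\end{proof}

\begin{Proposition}\label{stepA}
Let $N\geq M:=2r(r+2)$. Every spline $\phi$ splits, at cost at most $(1+C/N)V(\phi)$, into splines with at most $N$ knots, all in the convex hull of the knots of $\phi$.
\end{Proposition}
\begin{proof}
By Lemma \ref{irr} we can assume that $\phi$ is irreducible and has more than $N$ knots. The closed interval spanned by any $r+1$ consecutive knots contains a zero of $\phi$. Otherwise $|\phi|$ would dominate a nonzero multiple of the B-spline on those knots.

Group the knots into consecutive blocks of $b=r(r+1)$, the last one possibly incomplete. The convex hull $W$ of a complete block contains $r$ distinct zeros. By Rolle's theorem $\phi^{(r-2)}$ vanishes twice in $W$, so $\phi^{(r-1)}$ takes there a nonnegative and a nonpositive value. Hence $\|\phi^{(r-1)}\|_W\leq v_W:=\sum_{t_i\in W}|a_i|$, and (\ref{rolle}) gives $\|\phi\|_W\leq v_W|W|^{r-1}$. The longest knot interval in $W$ has length at least $|W|/b$. A cut in it adds at most $Cv_W$ to the cost.

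Let $m\geq1$ be the largest integer with $(m+1)b+2r\leq N$, so that $m\geq cN$. Number the complete blocks consecutively. For some residue class modulo $m$, the weights $v_W$ add up to at most $V(\phi)/m$. Cut in all the blocks of that class. Each resulting term has knots from at most $m+1$ blocks, together with at most $2r$ new knots.
\end{proof}

For the second step we need a lower bound for a function with a large derivative. It is obtained by the usual argument with Fekete points.

\begin{Lemma}\label{fekete}
Let $W$ be a compact interval, $u\in C^j(W)$ and $|u^{(j)}|\geq A$ on $W$. There is a monic polynomial $q$ of degree $j$, with all its zeros in $W$, such that $|u|\geq A|q|/(j+1)!$ on $W$.
\end{Lemma}
\begin{proof}
We can assume $j\geq1$. Put $v=|u|+\eta$ with $\eta>0$. Choose $z_1,\dots,z_j\in W$ maximizing $\prod_{i<l}|z_i-z_l|/\prod_iv(z_i)$, and let $q(x)=\prod(x-z_i)$. If $x\in W$ and $q(x)\neq0$, replacing $z_i$ by $x$ shows that
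$$\frac{v(z_i)}{|q'(z_i)|\,|x-z_i|}\leq\frac{v(x)}{|q(x)|}.$$
The divided difference of $u$ at $z_1,\dots,z_j,x$ therefore has modulus at most $(j+1)v(x)/|q(x)|$. Its modulus is also at least $A/j!$. Now let $\eta\to0$ along a sequence for which the $z_i$ converge.
\end{proof}

For $\phi\in\So$ and a nondecreasing function $w:(0,\infty)\to(0,\infty)$, put
$$\Lambda_w(\phi)=\max\big\{\|\phi\|_{[s,t]}/w(t-s):\ s<t\text{ knots of }\phi\big\},\qquad\Lambda_w(0)=0.$$
We write $\Lambda$ when $w(s)=s^{r-1}$. Unlike $V$, this quantity cannot increase when we pass to a spline of smaller modulus with the same knots. It can be much larger than $V$ if two knots are close, and the next result removes that difficulty.

\begin{Proposition}\label{stepB}
A spline $\phi\in\So$ with $n\leq M$ knots splits into $n$ splines $\psi_i$, each with at most $(2r+1)M$ knots and with $\Lambda(\psi_i)\leq CV(\phi)$.
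\end{Proposition}
\begin{proof}
Assume $V(\phi)=1$, let $T=\{t_1,\dots,t_n\}$ be the set of knots, and put
$$\rho_i=\max_{0\leq j\leq r-2}|\phi^{(j)}(t_i)|^{1/(r-1-j)}.$$
Since $\|\phi^{(r-1)}\|\leq1$, Taylor's formula gives
\begin{equation}\label{growth}
|\phi^{(j)}(x)|\leq(\rho_i+|x-t_i|)^{r-1-j},\qquad0\leq j\leq r-1.
\end{equation}
We construct, successively, splines $\beta_i\in\So$ and finite sets $U_i$. If $\rho_i=0$ we take $\beta_i=0$ and $U_i=\emptyset$. If $\rho_i>0$ we require that
\begin{itemize}
\item[(i)] $|\beta_i|\leq|\phi|/(2M)$, the coefficient of $\beta_i$ at $t_i$ is $a_i$, and its other knots belong to $U_i$;
\item[(ii)] $U_i$ consists of $2r$ points within distance $\rho_i$ of $t_i$, each at distance at least $c\rho_i$ from all the other points of $T\cup U_1\cup\dots\cup U_i$.
\end{itemize}

Write $t=t_i$ and $\rho=\rho_i$, and choose $j\leq r-2$ with $|\phi^{(j)}(t)|=\rho^{r-1-j}$. Let $h=\varepsilon\rho$ and $W=[t-h,t+h]$, where $\varepsilon\leq2^{1-r}$ will be fixed below. By (\ref{growth}) for the derivative of order $j+1$, we have $|\phi^{(j)}|\geq\rho^{r-1-j}/2$ on $W$. Lemma \ref{fekete} provides $q$ such that $|\phi|\geq c\rho^{r-1-j}|q|$ on $W$. Let $g$ be $p_t$ minus its Hermite interpolant of degree less than $j$ at the zeros of $q$, with $g=p_t$ if $j=0$. By (\ref{rolle}), $|g|\leq h^{r-1-j}|q|$ on $W$.

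The zeros of $q$ and the points of $T\cup U_1\cup\dots\cup U_{i-1}$ are at most $C$ in number. So there are intervals $I_-\subset[t-h,t]$ and $I_+\subset[t,t+h]$, of length $ch$, at distance at least $ch$ from all of them. On $I_\pm$ the function $g$ is a polynomial $\pi_\pm$. Let $\beta$ equal $\pi_--\Theta_{I_-}\pi_-$ on $I_-$, $g$ between the two intervals, $\Theta_{I_+}\pi_+$ on $I_+$, and $0$ elsewhere. Then $\beta\in\So$, with coefficient $1$ at $t$. Since $(ch)^j\leq|q|\leq(2h)^j$ on $I_\pm$, (\ref{theta}) yields
$$|\beta|\leq Ch^{r-1-j}|q|\leq C\varepsilon|\phi|\qquad\text{on }W,$$
with constants independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\leq1/(2M)$. Then (i) and (ii) hold for $\beta_i=a_i\beta$, with $U_i$ the set of equally spaced points used in $I_\pm$.

Now define
$$\psi_i=\frac1n\Big(\phi-\sum_{l=1}^n\beta_l\Big)+\beta_i.$$
We have $\sum\psi_i=\phi$ and $|n\psi_i-\phi|\leq|\phi|$, so this is a splitting. The knots of $\psi_i$ are among $t_i$, the points $t_l$ with $\rho_l=0$, and the points of the sets $U_l$.

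Consider two of these knots, $x\neq y$. If both belong to $T$, one of them is a point $t_l$ with $\rho_l=0$. Otherwise, let $l$ be the largest index such that $U_l$ contains one of them. That knot is within $\rho_l$ of $t_l$, and $|x-y|\geq c\rho_l$. In both cases (\ref{growth}) at $t_l$ gives $|\psi_i|\leq|\phi|\leq C|x-y|^{r-1}$ between $x$ and $y$.
\end{proof}

The last step depends on counting zeros. Let $\phi\in\So$ have knots $t_1<\dots<t_n$. The points of $(t_1,t_n)$ will be called \emph{inner}. An inner point is \emph{flat} if $\phi,\phi',\dots,\phi^{(r-2)}$ all vanish there. If there are no flat points, the inner zeros form a finite multiset $Z(\phi)$, and every multiplicity is at most $r-2$. Near a zero $z$ of multiplicity $m$ we then have $\phi(x)\sim a(x-z)^m$ with $a\neq0$. We call $\phi$ \emph{saturated} if it has no flat points and $|Z(\phi)|=n-r-1$. This count is the dual form of the one in Sattes' alternation theorem. The bound in part (b) below is classical, and we include a proof for completeness.

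\begin{Lemma}\label{zeros}
Let $\phi\in\So$ be nonzero, with $n$ knots.
\begin{itemize}
\item[(a)] If $z$ is flat, then $\phi=\phi1_{(-\infty,z]}+\phi1_{(z,\infty)}$ is a splitting of cost at most $3V(\phi)$, and each term has at most $n-r+1$ knots.
\item[(b)] If $\phi$ has no flat points, then $|Z(\phi)|\leq n-r-1$. If it is also irreducible, then it is saturated.
\end{itemize}
\end{Lemma}
\begin{proof}
In (a), both terms are nonzero members of $\So$, so each has at least $r+1$ knots. Thus $\phi$ has at least $r$ knots on each side of $z$. The only possible new knot is $z$, where the coefficients are bounded by $\|\phi^{(r-1)}\|\leq V(\phi)$.

For (b), let $n_j$ be the number of distinct inner zeros of multiplicity greater than $j$. We construct sets $X_j$ of zeros of $\phi^{(j)}$, $0\leq j\leq r-2$, such that $\phi^{(j)}$ does not vanish identically between consecutive points of $X_j$. The set $X_0$ consists of $t_1$, $t_n$ and the inner zeros. The set $X_{j+1}$ consists of $t_1$, $t_n$, the inner zeros of $\phi$ of multiplicity greater than $j+1$, and one maximizer of $|\phi^{(j)}|$ in each gap of $X_j$. The closed interval between consecutive points of $X_{j+1}$ contains both a maximizer and a point of $X_j$, so $\phi^{(j)}$ is not constant on it, as required.

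We have $|X_0|=2+n_0$ and $|X_{j+1}|=|X_j|+1+n_{j+1}$, whence $|X_{r-2}|=r+|Z(\phi)|$. The piecewise linear function $\phi^{(r-2)}$ has a knot in each open gap of $X_{r-2}$. Counting also $t_1$ and $t_n$, we get $n\geq r+|Z(\phi)|+1$.

Finally, let $\chi\in\So$ have knots among those of $\phi$ and vanish on $Z(\phi)$, with multiplicities. Then $\chi/\phi$ is constant near $t_1$ and near $t_n$, and it extends continuously to $[t_1,t_n]$. So $|\chi|$ is bounded by a multiple of $|\phi|$. These $\chi$ form a space of dimension at least $n-r-|Z(\phi)|$, and this space has dimension $1$ if $\phi$ is irreducible.
\end{proof}

\begin{Lemma}\label{insert}
Let $\phi$ be saturated, with set of knots $T=\{t_1<\dots<t_n\}$, $n\geq r+2$, and let $u\notin T$ be an inner point. Then $\phi$ splits into at most four splines with knots in $T\cup\{u\}$, each of which satisfies one of the following:
\begin{itemize}
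\item[(i)] it has fewer than $n$ knots;
\item[(ii)] it is saturated, its inner zeros are $Z(\phi)$, and its set of knots is $T\cup\{u\}$ with either $t_1$ or $t_n$ removed.
\end{itemize}
\end{Lemma}
\begin{proof}
Since $Z=Z(\phi)$ is nonempty and there are no flat points, $r\geq3$. The members of $\So$ with knots in $T\cup\{u\}$ that vanish on $Z$ form a space of dimension at least $n+1-r-|Z|=2$. Take $\chi$ in this space, not proportional to $\phi$. As before, $\chi/\phi$ extends continuously to $[t_1,t_n]$. Replacing $\chi$ by a combination of $\chi$ and $\phi$, we can assume that this ratio has minimum $0$ and maximum $1$. Then $\phi=\chi+(\phi-\chi)$ is a splitting. Let $\psi$ be either term. It is nonzero, and $\psi/\phi\geq0$ vanishes at some $x\in[t_1,t_n]$.

If $\psi$ has a flat point, Lemma \ref{zeros}(a) splits it into two terms with at most $n+2-r<n$ knots. Assume that it has none. If both $t_1$ and $t_n$ were knots of $\psi$, then $x$ would be inner. Since $\psi/\phi$ does not change sign, the multiplicity of $x$ for $\psi$ would exceed that for $\phi$ by at least $2$. This would give $|Z(\psi)|\geq n-r+1$, contrary to Lemma \ref{zeros}(b).

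So $\psi$ loses one of the knots $t_1,t_n$. If it still has $n$ knots, it keeps all the other points of $T\cup\{u\}$. Now $\phi$ has no zeros in $(t_1,t_2]\cup[t_{n-1},t_n)$, so the points of $Z$ are inner for $\psi$. Lemma \ref{zeros}(b) then gives $Z(\psi)=Z$.
\end{proof}

\begin{Proposition}\label{stepC}
Let $1\leq k\leq r-1$, $\delta>0$ and $w(s)=\min(s^k,\delta^{k-r+1}s^{r-1})$. Every $\phi\in\So$ with at most $n$ knots has a splitting $\phi=\chi+\sum\psi_j$ in which each $\psi_j$ has at most $r+k$ knots and
$$\sum_jV(\psi_j)\leq C_n\delta^{k-r+1}\Lambda_w(\phi),\qquad\|\chi\|\leq C_n\delta^k\Lambda_w(\phi).$$
If $k=r-1$ we can take $\chi=0$.
\end{Proposition}
\begin{proof}
We argue by induction on $n$. Lemma \ref{irr} does not increase $\Lambda_w$, so we can assume that $\phi$ is irreducible, has exactly $n$ knots, and satisfies $\Lambda_w(\phi)=1$. Markov's inequality on each knot interval gives
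\begin{equation}\label{markov}
\|\phi^{(k)}\|\leq C,\qquad\|\phi^{(r-1)}\|\leq C\delta^{k-r+1}.
\end{equation}
Since $V(\phi)\leq2n\|\phi^{(r-1)}\|$, this settles the case $n\leq r+k$. For $n>r+k$ it suffices to split $\phi$ into at most $C_n$ terms of two kinds: terms with fewer than $n$ knots and $\Lambda_w\leq C_n$, and terms with supremum norm at most $C_n\delta^k$.

If $z$ is a flat point, then $|\phi(x)|\leq Cw(|x-z|)$ by (\ref{rolle}) and (\ref{markov}). Both terms in Lemma \ref{zeros}(a) are then of the first kind.

Otherwise $\phi$ is saturated and $|Z(\phi)|=n-r-1\geq k$. Let $[a,b]$ be the convex hull of $Z(\phi)$ and $\ell=\max(b-a,\delta)$. By (\ref{rolle}) and (\ref{markov}),
\begin{equation}\label{small}
|\phi(x)|\leq C(\ell+|x-a|)^k,\qquad x\in\mathbb R.
\end{equation}
If $b-a\geq\delta$, let $U$ consist of $n+1$ points in $(a,b)$. If $b-a<\delta$, let it consist of $n+1$ points in each of $(a-\delta,a)$ and $(b,b+\delta)$. In either case we choose them at distance at least $c_n\ell$ from each other and from the set $T$ of knots of $\phi$. An interval joining a point of $U$ to another point of $T\cup U$ has length $s\geq c_n\ell$. On it, (\ref{small}) gives $|\phi|\leq C_ns^k\leq C_nw(s)$. Hence every term of a splitting of $\phi$ with knots in $T\cup U$ has $\Lambda_w\leq C_n$.

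Apply Lemma \ref{insert} repeatedly, as long as some term with $n$ knots has an inner point in $U$ that is not one of its knots. An inserted point remains a knot of the subsequent terms with $n$ knots until it is removed as an extreme knot, and after that it is never inner again. So each point of $U$ is inserted at most once along any branch, and the process ends with at most $4^{|U|}$ terms.

Consider a final term with $n$ knots. All points of $[a,b]$ are inner for it, and all its inner points in $U$ are knots. If $b-a\geq\delta$, this is impossible. If $b-a<\delta$, it forces the support into $[a-\delta,b+\delta]$, and the term is of the second kind by (\ref{small}).

When $k=r-1$ we have $a<b$, because no zero has multiplicity above $r-2$. In this case $w$ does not depend on $\delta$. We can therefore take $\delta\leq b-a$ at every stage, and no terms of the second kind appear.
\end{proof}

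We now combine the three steps. Part (b) below also takes care of the constant term $a_0$, which comes from the constraint that a trimming has mass one.

\begin{Theorem}\label{splitting}
\begin{itemize}
\item[(a)] Every $\phi\in\So$ splits, at cost at most $CV(\phi)$, into splines with at most $2r-1$ knots. If $r$ is odd and $\phi\geq0$, then $2r-2$ knots suffice.
\item[(b)] Let $1\leq k\leq r-1$ and $0<\delta\leq1$. Let $\phi$ have knots in $[0,1]$, $V(\phi)\leq1$ and $|a_0|\leq1$. There is a splitting $\phi=\chi+\sum\psi_j$, with all knots in $[-1,1]$, in which each $\psi_j$ has at most $r+k$ knots, $\sum V(\psi_j)\leq C\delta^{k-r+1}$ and $\|\chi\|\leq C\delta^k$.
\end{itemize}
\end{Theorem}
\begin{proof}
The first claim in (a) follows by applying in turn Proposition \ref{stepA} with $N=M$, Proposition \ref{stepB}, and Proposition \ref{stepC} with $k=r-1$. For the second, split the resulting terms into irreducible ones. A nonnegative saturated spline has an even number of inner zeros, counted with multiplicity. For odd $r$ it cannot have $2r-1$ knots. Any term with that many knots therefore has a flat point, and Lemma \ref{zeros}(a) applies.

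For (b) we first reduce to compact support. By symmetry, assume $a_0\geq0$. If $a_0>0$, put $h=\varepsilon a_0^{1/(r-1)}$ with a small constant $\varepsilon\leq1/(r+1)$. For each knot $t_i>1-h$ we define a spline $\sigma_i\geq0$ with coefficient $a_i$ at $t_i$. If $a_i>0$, it is a multiple of the B-spline with knots $t_i-rh,\dots,t_i-h,t_i$. If $a_i<0$, it is a multiple of $1-\Theta_I1$ with $I=[t_i-(r-1)h,t_i]$. By scaling, $V(\sigma_i)\leq C|a_i|$ and $\|\sigma_i\|\leq C|a_i|h^{r-1}$.

The $\sigma_i$ vanish outside $[1-(r+1)h,\infty)$. On this half-line $|\phi-a_0|\leq a_0/4$ and $\sum\sigma_i\leq a_0/4$, if $\varepsilon$ is small enough. So the $\sigma_i$ and $\phi-\sum\sigma_i$ form a splitting. The last term has no knots beyond $1-h$, and on $[1-h,\infty)$ it equals a constant in $[0,a_0]$. Cut it in $[1-h,1]$, at an additional cost of at most $Ca_0h^{1-r}\leq C$.

We are left with a term that vanishes on $[1,\infty)$, which is $\phi$ itself if $a_0=0$. Cut it in $[-1,0]$, where it is a polynomial bounded by $C$. Altogether, $\phi$ has been split at cost at most $C$ into splines with at most $r+1$ knots and one spline supported in $[-1,1]$. Apply the three propositions to the latter. Since $w(s)\geq cs^{r-1}$ for $s\leq2$, we have $\Lambda_w\leq C\Lambda$ for all its terms, and (b) follows.
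\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{mainT} and \ref{mainA}]
In (L) and (M), finiteness of $\Gamma_N$ from the stated thresholds on follows from Lemma \ref{dual}, (\ref{additive}) and Theorem \ref{splitting}(a). In (T) we have $J(\chi)\leq\|\chi\|$, so Theorem \ref{splitting}(b) gives
$$D\leq C\big(\delta^{k-r+1}D_{r+k}+\delta^k\big),\qquad1\leq k\leq r-1,\quad0<\delta\leq1.$$
Take $\delta=D_{r+k}^{1/(r-1)}$, or let $\delta\to0$ if $D_{r+k}=0$. We obtain $D\leq CD_{r+k}^{k/(r-1)}$, and in particular $\Gamma^{\rm T}_{2r-1}\leq C$. In all three problems Proposition \ref{stepA} gives $\Gamma_N\leq1+C/N$ for $N\geq M$. Enlarging $C$ covers the values of $N$ between the threshold and $M$.
\end{proof}

\section{Lower bounds for approximations on finitely many points}\label{lower}

The thresholds are forced by clusters of zeros. Put $I_0=[\frac13,\frac23]$ and $G=[0,\frac13]\cup[\frac23,1]$, and write $\Delta_x$ for the unit mass at $x$. Given $0\leq k\leq r-2$ and $0<\delta\leq1/(12r)$, let
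$$z_i={\textstyle\frac12}+i\delta\quad(1\leq i\leq k),\qquad q(x)=\prod_{i=1}^k(z_i-x),$$
and let $\lambda$ be the probability proportional to $1_G\,dx+\sum_i\Delta_{z_i}$. For a polynomial $\pi$ of degree less than $r$, put $\pi^*=\pi_{[7/12,2/3]}-\pi_{[1/3,5/12]}$, in the notation of Lemma \ref{cut}. This spline is supported in $I_0$, lies between $0$ and $\pi$, and equals $\pi$ on $[\frac5{12},\frac7{12}]$. Also $V(\pi^*)\leq C\|\pi\|_{I_0}$.

In particular, $q^*$ vanishes on the support of $\lambda$, $V(q^*)\leq C$ and $q^*(\frac12)\geq\delta^k$. The next lemma shows that with too few knots only a value of order $\delta^{r-1}$ can be reached.

\begin{Lemma}\label{cluster}
There are $K,\varepsilon_0>0$, depending only on $r$, with the following property. If a spline $\psi$ satisfies
$$V(\psi)\leq1,\qquad H:=\psi({\textstyle\frac12})>K\delta^{r-1},\qquad\int|\psi|\,d\lambda\leq\varepsilon_0H,$$
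then it has at least $r+k+1$ knots. If also $\psi\geq0$, it has at least $r+2k+1$ knots.
\end{Lemma}
\begin{proof}
We can assume that $\psi$ has at most $3r$ knots. Each component of $G$ then contains an interval of length $c$ without knots. By equivalence of norms on polynomials, there are points $\xi<\frac13$ and $\xi'>\frac23$ in $G$, which are not knots, at which $\psi,\dots,\psi^{(r-1)}$ are all bounded in modulus by $C\varepsilon_0H$. Also $|\psi(z_i)|\leq C\varepsilon_0H$.

On $[\frac12,\frac12+r\delta]$, $\psi$ differs by at most $(r\delta)^{r-1}$ from its Taylor polynomial $\pi$ of degree $r-2$ at $\frac12$. Since $\pi(\frac12)=H$, we have $\|\pi\|_{[z_i,z_i+\delta]}\geq2c_0H$ for a constant $c_0\in(0,1]$. If $K$ is large, there are points $y_i\in(z_i,z_i+\delta)$ with $|\psi(y_i)|\geq c_0H$. Put $y_0=\frac12$, so that
$$\xi<y_0<z_1<y_1<\dots<z_k<y_k<\xi',$$
and fix $\varepsilon_0$ with $C\varepsilon_0\leq2^{-r}c_0$.

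In each of the $k+1$ gaps determined by $\xi,z_1,\dots,z_k,\xi'$, the derivative $\psi'$ takes a value at least $c_0H/2$ and a value at most $-c_0H/2$. Hence $\psi'$ alternates in sign at $m=k+2$ points of $(\xi,\xi')$, with modulus at least $c_0H/2$. If $\psi\geq0$, the positive value can be taken first in every gap, and we get $m=2k+2$.

Suppose that $\psi^{(j)}$ alternates at $m+j-1$ points of $(\xi,\xi')$, with modulus at least $2^{-j}c_0H$. Adding $\xi$ and $\xi'$, we obtain $m+j$ consecutive increments of alternating sign and modulus at least $2^{-j-1}c_0H$. If $j<r-1$, this gives the same statement for $j+1$, since the intervals have length at most $1$. For $j=r-1$ each increment requires a knot, so there are at least $m+r-1$ knots.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{mainT}(a),(b)]
Let $N=r+k$ with $0\leq k\leq r-2$, put $\eta=\frac12\min(1,\alpha\varepsilon_0)$, and take
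$$P=\lambda,\qquad P_0=(1-\eta)\lambda+\eta\Delta_{1/2}.$$
Since $J(q^*)=\eta q(\frac12)$, we have $D\geq c\eta\delta^k$. On the other hand, every admissible $\psi$ satisfies
$$J(\psi)=\eta\psi({\textstyle\frac12})-(L-1+\eta)\int\psi_+\,d\lambda-(1-\eta)\int\psi_-\,d\lambda\leq\eta\psi({\textstyle\frac12})-\frac\alpha2\int|\psi|\,d\lambda.$$
If $J(\psi)>0$, then $\int|\psi|\,d\lambda\leq\varepsilon_0\psi(\frac12)$. Lemmas \ref{dual} and \ref{cluster} therefore give $D_N\leq K\delta^{r-1}$. For $k=0$ the probabilities do not depend on $\delta$, so $D_r=0<D$, which proves (a). For (b), take $\delta=\min\{1/(12r),(\varepsilon/K)^{1/(r-1)}\}$.
\end{proof}

In the remaining examples, signs and zeros are imposed by a penalty. Let $\mathcal B$ be the set of restrictions to $[0,1]$ of the splines with at most $N$ knots, all in $[0,1]$, and with $V\leq1$ and $|a_0|\leq1$. It is compact in $C[0,1]$, being a continuous image of a compact set of parameters. If $A\geq0$ and $B$ are continuous on a compact set, and $A$ vanishes somewhere, then
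\begin{equation}\label{penalty}
\lim_{s\to\infty}\max\,(B-sA)=\max\{B:A=0\}.
\end{equation}
For a finite signed measure $\mu$ on $[0,1]$ we write $F^{[r]}_\mu(t)=\int p_t\,d\mu$, so that $\langle\psi,F_\mu^{[r]}\rangle=\int\psi\,d\mu$ for $\psi\in\So$.

\begin{Lemma}\label{transfer}
Let $Z\subset I_0$ be finite, and let $\Psi$ be the cone of nonnegative splines vanishing on $Z$ and outside $I_0$. Let $\nu$ be a finite signed measure on $I_0$ such that $\int\psi\,d\nu\leq V(\psi)$ for every $\psi\in\Psi$ with at most $N$ knots. Then, for every nonzero $\phi\in\Psi$,
$$\min(\Gamma_N^{\rm T},\Gamma_N^{\rm L},\Gamma_N^{\rm M})\geq\frac1{V(\phi)}\int\phi\,d\nu.$$
\end{Lemma}
\begin{proof}
Fix $\varepsilon>0$ and put $A(\psi)=\int_0^1\psi_-+\int_G\psi_+$. A member of $\mathcal B$ with $A=0$, extended by zero, is a nonnegative spline supported in $I_0$, with at most $N$ knots and $V\leq1$. By (\ref{penalty}), for large $s$ the measure $\tilde\nu=\nu-s\sum_{z\in Z}\Delta_z$ satisfies $\int\psi\,d\tilde\nu\leq1+\varepsilon$ for all such $\psi$. Note that $\int\phi\,d\tilde\nu=\int\phi\,d\nu$.

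For small $\eta>0$ we choose the data as follows. In (L), $f=F_\mu^{[r]}$ with $\mu=1_{I_0}dx+\eta\tilde\nu$. In (M), $f=F_\mu^{[r]}$ with $\mu=1_Gdx-\eta\tilde\nu$. In (T),
$$P_0=a\,1_{[0,1]}dx+\eta\tilde\nu_+,\qquad LP=a\,1_{[0,1]}dx+b\,1_Gdx+\eta\tilde\nu_-,$$
where $a$ and $b$ make $P_0$ and $P$ probabilities. As $\eta\to0$, $a\to1$ and $b\to\frac32(L-1)>0$. In each case substitution gives
$$J(\phi)=\eta\int\phi\,d\nu,\qquad J(\psi)\leq\eta\int\psi\,d\tilde\nu-c_\alpha A(\psi)\quad\text{for admissible }\psi.$$
Thus $D/\eta\geq\int\phi\,d\nu/V(\phi)$, while (\ref{penalty}) gives $\limsup_{\eta\to0}D_N/\eta\leq1+\varepsilon$.
\end{proof}

\begin{proof}[Proof that the thresholds in Theorem \ref{mainA} are necessary]
For (M), take $k=\lfloor(r-2)/2\rfloor$ and $N=r+2k$, which is one less than the stated threshold. By Lemma \ref{cluster}, the hypothesis of Lemma \ref{transfer} holds with $Z=\{z_1,\dots,z_k\}$ and $\nu=K^{-1}\delta^{1-r}\Delta_{1/2}$. Taking $\phi=(q^2)^*$, we get $\Gamma_N^{\rm M}\geq c\delta^{2k+1-r}\geq c/\delta$ for all small $\delta$.

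For (L), take $k=r-2$ and $N=2r-2$. Let $\sigma=1_{I_0}\,{\rm sign}\,q$ and $f=F^{[r]}_\mu$ with $\mu=\sigma\,dx+\eta\Delta_{1/2}$. Then
$$J(\psi)=\eta\psi({\textstyle\frac12})-\int_0^1(|\psi|-\sigma\psi).$$
The integral vanishes for $q^*$, so $D\geq c\eta\delta^{r-2}$. Any $\psi\in\mathcal B$ for which it vanishes is zero on $G$ and at the sign changes $z_i$. By (\ref{penalty}) and Lemma \ref{cluster}, $\limsup_{\eta\to0}D_N/\eta\leq K\delta^{r-1}$. Again $\Gamma_N^{\rm L}\geq c/\delta$ for all small $\delta$.
\end{proof}

It remains to rule out an exact formula. The example is now a long periodic spline, which cannot be shortened without loss.

\begin{proof}[Proof that $\Gamma_N\geq1+c/N$ in the three problems, for $r\geq3$]
Let $b_j$ be the $1$-periodic function that agrees on $[0,1)$ with the monic Bernoulli polynomial of degree $j$. Then $b_r\in C^{r-2}$ and $b_r'=rb_{r-1}$. Near the origin, $b_r(y)$ is a polynomial minus $ry_+^{r-1}$. Let $x_+$ and $x_-$ be points of maximum and minimum of $b_r$, and put $T_\pm=x_\pm+\mathbb Z$. Since $r\geq3$, $b_{r-1}$ vanishes on $T_\pm$. The periodic function
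$$\Phi(x)=\big(b_r(x_+)-b_r(x_+-x)\big)+\big(b_r(x_--x)-b_r(x_-)\big)$$
is nonnegative and vanishes on $\mathbb Z$. Its terms of degree $r$ cancel, so it is locally a spline, with coefficients $\pm r!$ at the points of $T_\pm$.

Choose a smooth $1$-periodic function $v$ with $|v|\leq1$ and $v=\pm1$ on $T_\pm$, such that $\pm v>0$ only within distance $c_1/N$ of $T_\pm$. The constant $c_1$ will be fixed below. Using Lemma \ref{cut} once in $[0,1]$ and once in $[n-1,n]$, we obtain a spline $0\leq\phi_n\leq\Phi$ supported in $[0,n]$. Both $V(\phi_n)$ and $\langle\phi_n,v\rangle$ equal $2\,r!\,n+O(1)$, so their ratio tends to $1$.

In contrast, we claim that every nonnegative $\psi\in\So$ that vanishes on $\mathbb Z$ and has at most $N$ knots satisfies
\begin{equation}\label{loss}
\langle\psi,v\rangle\leq(1-c/N)V(\psi).
\end{equation}
Let $\mathcal Z$ be the space of $C^{r-3}$ functions that are polynomials of degree less than $r$ between consecutive integers. Since $\psi(z)=\psi'(z)=0$ for $z\in\mathbb Z$, the functional $\langle\psi,\cdot\rangle$ annihilates $(\cdot-z)_+^{r-1}$ and $(\cdot-z)_+^{r-2}$. It also annihilates polynomials of degree less than $r$, and hence all of $\mathcal Z$. For $m\in\mathbb Z$, the function
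$$s_m(x)=\frac{2b_r(x)-2(x-m)b_{r-1}(x)-b_r(x_+)-b_r(x_-)}{b_r(x_+)-b_r(x_-)}$$
belongs to $\mathcal Z$ and equals $\pm1$ on $T_\pm$. Both $|s_m(x)|$ and $|s_m'(x)|$ are at most $C(1+|x-m|)$.

Let $S$ be the set of knots of $\psi$, and consider the union of the intervals $[\lfloor t\rfloor-r,\lfloor t\rfloor+r+1]$, $t\in S$. Each component $[m,m']$ has length at most $(2r+1)N$, and its points of $S$ lie in $[m+r,m'-r]$. Define $s=s_m$ on this smaller interval, and let $\pi_-,\pi_+$ be its first and last polynomial pieces there. Continue $s$ by $\pi_--\Theta_I\pi_-$ on $I=[m+1,m+r]$ and by $\Theta_I\pi_+$ on $I=[m'-r,m'-1]$. Do this for every component and put $s=0$ elsewhere.

Then $s\in\mathcal Z$, and $\|s\|\leq C_2N$ by (\ref{theta}), with $C_2\geq1$. If $c_1$ is small, the bound on $s_m'$ shows that $\pm s(t)\geq\frac12$ at every $t\in S$ with $\pm v(t)>0$. Hence
$$\Big|v(t)-\frac{s(t)}{2C_2N}\Big|\leq\max\Big(\frac12,\ 1-\frac1{4C_2N}\Big),\qquad t\in S.$$
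As $\langle\psi,s\rangle=0$, this proves (\ref{loss}).

Finally, $\langle\psi,v\rangle=\int\psi\,v^{(r)}$ on $\So$. An increasing affine map of $[0,n]$ onto $I_0$ multiplies all the values of $V$ by the same constant. We can thus apply Lemma \ref{transfer}, with $Z$ the image of $\{0,\dots,n\}$ and $\nu$ a suitable multiple of the image of $v^{(r)}dx$. It gives
$$\Gamma_N\geq\frac1{1-c/N}\,\frac{\langle\phi_n,v\rangle}{V(\phi_n)}.$$
Letting $n\to\infty$ completes the proof of Theorems \ref{mainT} and \ref{mainA}.
\end{proof}

\end{document}
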